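\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem \ref{#1}.} \itshape}{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathrm{Opt}}

\title{Learning in MDPs with Unawareness by Counting Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rong, Halpern, and Saxena showed that a robot facing a continuous MDP can
learn to play near-optimally in polynomial time, although it knows neither
which discretization to use nor which actions are useful. Their proof rests
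on the analysis of URMAX, which rests in turn on that of RMAX. We give a
short proof from first principles. The learner counts, at each state, how
often it has fallen short of a target reward. This count serves both as the
value of the state and as a pointer to the action to play there. The learner
estimates no transition probabilities and does no planning. The only
substantive result that we cite in the proof is Hoeffding's inequality.
\end{abstract}

\section{INTRODUCTION}

A robot that learns a motor task usually works with a finite approximation to
a continuous Markov decision process (MDP). This leaves the decision maker
(DM) with three things to find out: how fine the approximation should be,
which of its many actions are useful, and what those actions do.
\citet{RHS} (henceforth RHS) model the problem as a sequence of \emph{MDPs
with unawareness} (MDPUs), one for each level of discretization. Their main
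theorem says that if each attempt to discover an action succeeds with
probability at least $\beta$, then the DM can find a near-optimal policy in
time polynomial in $1/\beta$ and the parameters of the first level that is
fine enough. A companion theorem covers brute-force search.

The proof has three layers. At the bottom is RMAX \citep{BT}, which estimates
the transition probabilities and plans in an optimistic model. Its analysis
needs a simulation lemma, an explore-or-exploit lemma, and concentration
bounds for both the model and the reward collected. \citet{HRS} (henceforth
HRS) extend this analysis to URMAX, which also discovers actions and searches
over the unknown parameters. RHS add a second search, over the levels.

In this paper, we replace all three layers by one argument. The DM picks a
level and a target reward rate $\rho$. At each state, she keeps playing the
same action until it does badly on a batch of plays. She then adds one to a
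counter at that state and moves to the next action, in cyclic order. If the
counters get too large, she gives up. Two facts suffice to analyze this.
\begin{itemize}
\item Until she gives up, she earns $\rho$ per unit time, less a bounded
amount. This comes from a telescoping sum, and holds on every run, at every
level.
\item If $\rho$ is attainable with a little room to spare, she is unlikely to
give up. A good policy determines a setting of the counters, and with high
probability no counter is the first to pass that setting.
\end{itemize}
So the DM simply tries the targets from the highest down. Those that are too
high cost her little, and she never gets to those that are too low.

\section{DISCRETIZED MDPUS: A REVIEW}\label{sec:review}

We recall the parts of the RHS model that the theorems use, and fix some
conventions that RHS leave implicit.

\medskip\noindent\textbf{Levels:}
A continuous MDP $M_\infty$ is approximated by MDPUs $M_1,M_2,\ldots$, with
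underlying MDPs $M_1',M_2',\ldots$. Level $i$ has a finite set $S_i$ of
states, a finite set $A_i'$ of potential actions, which we order
lexicographically, and a subset $A_i$ of useful actions. A nonempty set
$g(s)\subseteq A_i$ is available at each state $s$. The length $|a|$ of an
action is a positive multiple of the time slice $t_i$. Playing $a$ at $s$
produces a random path of states, whose distribution depends only on $i$, $s$,
and $a$. We use only its reward $r$ and its last state $s'$, both of which the
DM observes. She may change levels between actions; we allow the state in which
she enters a level to be arbitrary.

\medskip\noindent\textbf{Awareness:}
The DM can play only those actions in $g(s)$ that she is aware of, and the
\emph{explore} action $a_0$, which earns nothing and leaves the state
unchanged. If $j\ge1$ actions at $s$ are undiscovered, then after $t-1$
fruitless attempts, $a_0$ reveals one of them with probability
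$D_i(j,t)\ge D_i(1,t)$. Action lengths are bounded by a constant $T$; we choose
the unit of time so that all actions, including $a_0$, have length at most~1.

\medskip\noindent\textbf{Policies:}
A (stationary) policy $\pi$ at level $i$ selects an action in $g(s)$ at each
state $s$. Starting $\pi$ at $s$, let $U_i(s,\pi,t)$ be the expected total
reward of the actions completed by time $t$, divided by $t$. Let
$U_i(\pi)=\min_s\lim_{t\to\infty}U_i(s,\pi,t)$. Write $\Opt$ for the optimal
average reward in $M_\infty$. As in RHS's proof, play at a level is evaluated
in the MDP of that level, and is \emph{$\alpha$-optimal for $M_\infty$} if its
average reward is at least $\Opt-\alpha$. Throughout, $l$ is the level named in
RHS's theorems: the least level whose optimal policy is $(\alpha/2)$-optimal
for $M_\infty$.

\medskip\noindent\textbf{Rewards:}
RHS assume that the reward per unit time is bounded by a constant of
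$M_\infty$. We fix $c\ge1$ such that $r\ge-c|a|$ at every level and
$r\le c|a|$ at level $l$. This is our form of their parameter $R_{\max}^l$, the
largest reward at level $l$. In the setting for which URMAX is defined, where
actions take one step and rewards are nonnegative, we can take
$c=\max(1,R_{\max}^l)$.

\medskip\noindent\textbf{Mixing Time:}
Let $\pi$ be an optimal policy for $M_l'$. The \emph{$\epsilon$-return mixing
time} $T^l$ is the least integer such that
\begin{equation}\label{eq:mix}
|\pi(s)|\le T^lt_l \quad\text{and}\quad U_l(s,\pi,t)\ge U_l(\pi)-\epsilon
\qquad\text{for all $s\in S_l$ and $t\ge T^lt_l$.}
\end{equation}
Thus $T^l$ is counted in time slices, since RHS pass it to URMAX as a number of
steps.\footnote{A mixing time given in seconds must be divided by $t_l$. For
Theorem~\ref{thm:brute} this makes no difference, because
$|A_l'|\ge\lfloor T/t_l\rfloor$. The first condition in (\ref{eq:mix}) just says
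that the horizon is long enough to complete one action. It is automatic if
actions take one step, or if $U_l(\pi)>\epsilon$.}
RHS's statements leave $\epsilon$ unspecified; we take
$\epsilon=\alpha/4$.\footnote{Their proof mentions $\alpha/2$. But HRS guarantee
that URMAX comes within $2\epsilon$ of optimal, so $\alpha/4$ is the value that
the argument needs. Remark~\ref{rem:eps} treats arbitrary $\epsilon$.}

\medskip\noindent\textbf{Finding a Policy:}
The algorithm of RHS runs forever. From some point on it plays near-optimally,
and along the way it maintains a candidate policy. We ask for both.

\begin{definition}\label{def:find}
An algorithm \emph{finds an $\alpha$-optimal policy in time $t^*$} on a given
run if
\begin{enumerate}
\item[(a)] for all $t\ge t^*$, its reward up to time $t$ is at least
$(\Opt-\alpha)t$; and
\item[(b)] by time $t^*$ it reports a stationary policy $\hat\pi$ such that
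$U_i(\hat s,\hat\pi,\hat t\,)\ge\Opt-\alpha$, where $i$ and $\hat s$ are the
current level and state and $\hat t\ge T^lt_l$ is a stated horizon, and all its
later reports have this property too.
\end{enumerate}
\end{definition}

Part (a) is the criterion of HRS, applied to the reward actually collected. The
horizon in part (b) will tend to infinity as our algorithm runs. No algorithm
can dispense with it, as the following simple case of an obstruction due to
\citet{TDK} shows.

\begin{example}
There are two states and two known actions of length 1. At the initial state,
both actions pay 1 and lead to the second state with probability $p>0$. The
second state is absorbing; there one action pays 1 and the other pays 0. The
optimal average reward is 1, and the mixing time does not depend on $p$. By
time $t$, the DM has seen the second state with probability at most $pt$. So
for one of the two ways of assigning the payoffs, a stationary policy named at
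time $t$ has long-run average reward 0 with probability at least $(1-pt)/2$.
\end{example}

\section{LEARNING WITH COUNTERS}\label{sec:alg}

The algorithm proceeds in stages $k=1,2,\ldots$, where $k$ serves as a guess
for all the unknown parameters at once. Each stage is a sequence of trials.

\medskip\noindent\textbf{Trials:}
TRIAL$(k,i,\rho)$ plays at level $i$ with target $\rho$. It sets
$\eta=t_i/k^2$, starts with a counter $n(s)=0$ for every state, and repeats the
following steps, where $s$ is the current state.
\begin{enumerate}
\item If $n(s)=0$, play $a_0$ $k^3$ times, let $L(s)$ be the ordered list of
actions now known at $s$, and set $n(s)=1$.
\item Otherwise, play the $n(s)$th action $a$ of $L(s)$, reading the list
cyclically. Observe $r$ and $s'$, and give the play the \emph{score}
\begin{equation}\label{eq:score}
r-\rho|a|+\eta\bigl(n(s)-n(s')\bigr).
\end{equation}
The scored plays at $s$ are grouped into consecutive \emph{batches} of size
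$\lceil k^7/|a|\rceil$. If this play completes a batch whose total score is
negative, add 1 to $n(s)$.
\item If $L(s)$ is empty, or the counters sum to more than $k^4$, stop; the
trial has \emph{failed}.
\end{enumerate}
Intuitively, a state with a high count is a bad place to be. An action is
charged for moving to such a state, and credited for leaving one.

\medskip\noindent\textbf{Stages:}
Stage $k$ goes through the targets $\rho=k,\,k-1/k,\,k-2/k,\ldots,-k$ in this
order. For each target, it runs TRIAL$(k,i,\rho)$ for $i=1,\ldots,k$, moving on
whenever a trial fails. Once the stage has lasted for time $k^{25}$, it ends
with the action in progress. It ends earlier only if all of its trials fail.

\medskip\noindent\textbf{Reports:}
In stage $k$, the DM draws $\theta$ uniformly from $[0,k^{25}/2]$. Just before
the first action that starts at least $\theta$ time units into the stage, she
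reports the policy that the counters point to, with horizon $k^{14}$. At states
whose counter is 0, this policy can be completed in any way. Reports have no
effect on play.

\medskip
This algorithm yields both theorems of RHS (their Theorems 3.1 and 3.2). It is
told none of the parameters that appear in them. The proofs are in the
appendix.

\begin{theorem}\label{thm:brute}
Let $\alpha>0$ and $0<\delta<1$. With brute-force exploration, the algorithm
finds an $\alpha$-optimal policy for $M_\infty$, with probability at least
$1-\delta$, in time polynomial in $l$, $|A_l'|$, $|S_l|$, $1/\alpha$,
$1/\delta$, the reward bound $c$, and $T^l$.
\end{theorem}

When discovery is guided, only the useful actions enter the bound.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $0<\delta<1$. If $D_l(1,t)\ge\beta>0$ for all $t$, then the
algorithm finds an $\alpha$-optimal policy for $M_\infty$, with probability at
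least $1-\delta$, in time polynomial in $l$, $|A_l|$, $|S_l|$, $1/\beta$,
$1/\alpha$, $1/\delta$, the reward bound $c$, and $T^l$.
\end{theorem}

RHS assume the bound on the discovery probability at every level; we need it
only at level $l$. Time here is time spent playing. Apart from forming the
lists, the algorithm does a constant number of arithmetic operations and table
lookups per action.

\section{RELATED WORK}

Polynomial-time learning in terms of the return mixing time goes back to
\citet{KS}, as does the device of increasing a guess for an unknown parameter.
\citet{BT}, HRS, and RHS all follow their approach of building a model and
comparing it with the true MDP. We take from HRS the idea of repeating $a_0$
until an undiscovered action is unlikely to remain.

The closest relative of a single trial is Delayed Q-learning \citep{SLWLL}.
That algorithm lowers optimistic values in discrete steps after batches of
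samples, and its analysis shows by induction that they stay optimistic. We use
both ideas. It keeps a value for each state-action pair, treats discounted
reward, and still needs an explore-or-exploit argument. \citet{Wei} analyze
optimistic Q-learning for average reward by cancelling terms along the
trajectory, as we do. Their proof passes through a discounted MDP, and controls
exploration bonuses and martingales weighted by learning rates. Both papers
consider a single MDP with known actions of unit length, and both get far better
exponents than ours.

There is also work on choosing among state representations, from a finite set
\citep{MMR,MNOR} or a countable one \citep{NMRO}. The principle of following the
model that promises most, and dropping it when it does not deliver, comes from
there. Those algorithms use confidence sets for the transition probabilities
and optimistic planning. Here the promise is just the number $\rho$, and no
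separate test of the reward is needed, since Lemma~\ref{lem:earn} holds even at
a level for which $k$ is much too small.

Several other ingredients are familiar.
\begin{itemize}
\item The score (\ref{eq:score}) is the average-reward temporal difference of
\citet{Sch}, with value function $-\eta n$. Charging losses to monotone changes
in values is standard in real-time search \citep{Korf}.
\item Bounded loss relative to an attainable target is the theme of work on
satisficing, in bandits \citep{TT} and in MDPs \citep{HO}.
\item A pointer that cycles through the choices at each state is the mechanism
of the rotor walk \citep{PDDK}.
\item Reporting the policy in use at a random time is the usual way to extract
a policy from an online learner (see, for example, \citealp{Jin}).
\end{itemize}
What we have not seen before is the use of one counter as both value and
pointer. It is this that lets a single inequality, $n\le n^*$, do the work of
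estimation and planning.

\section{CONCLUSION}

We have proved the learning theorems of RHS with a telescoping sum, an
averaging identity, and one application of Hoeffding's inequality. The proof
deals directly with actions of different lengths and with negative rewards. We
chose the exponents to make it easy to check, and the algorithm as stated is
not practical. It would be interesting to know how efficient a learner of this
kind can be made.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We first prove Theorem~\ref{thm:main}, and then deduce Theorem~\ref{thm:brute}.
All constants hidden by $O(\cdot)$ are absolute. Let $\pi$ be the policy in
(\ref{eq:mix}), and let $u=\max(U_l(\pi)-\epsilon,-c)$. Then $|u|\le c$, and
$U_l(s,\pi,t)\ge u$ for all $s$ and all $t\ge T^lt_l$. In the three lemmas, we
assume that
\begin{equation}\label{eq:large}
k\ge\max\bigl(l,\ |A_l|,\ 1/\beta,\ 4c^2T^l|S_l|\bigr).
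\end{equation}

The first lemma says that a trial meets its target for as long as it lasts.

\begin{lemma}\label{lem:earn}
For every level $i$ and every $\rho\in[-k,k]$, any stretch of consecutive
actions of total length $t$ in TRIAL$(k,i,\rho)$ earns at least
$\rho t-O(k^{13})$.
\end{lemma}

\begin{proof}
The counters are increased at most $k^4+1$ times. Hence the trial acts at
$O(k^4)$ states and completes $O(k^4)$ negative batches. In particular, the
plays of $a_0$ take time $O(k^7)$, and so fall short of the target by $O(k^8)$
in all.

Now consider the scored plays. Since $\eta k^4=k^2t_i\le k^2|a|$, each score is
at least $-3k^2|a|$. The plays in a batch have total length at most $k^7+1$, so
any part of a batch scores at least $-O(k^9)$. The stretch consists of complete
batches and at most two partial batches per state. Only $O(k^4)$ of all these
can be negative, so the scores in the stretch sum to at least $-O(k^{13})$.

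It remains to remove the counter terms. Suppose that the $j$th of the $m$
scored plays in the stretch goes from $s_j$ to $s_{j+1}$, and is scored using
counters $n_j$. (Recall that $a_0$ does not change the state.) Put $n_0=0$.
Counters never decrease, so
\[
\sum_{j=1}^m\bigl(n_j(s_j)-n_j(s_{j+1})\bigr)
\le\sum_{j=1}^m\bigl(n_j(s_j)-n_{j-1}(s_j)\bigr)
\le\sum_s n_m(s)\le k^4 .
\]
Thus the sum of the terms $r-\rho|a|$ is at least the sum of the scores minus
$\eta k^4\le k^2$.
\end{proof}

Next, we turn $\pi$ into a setting of the counters.

\begin{lemma}\label{lem:setting}
Let $\eta=t_l/k^2$. There are positive integers $n^*(s)$, $s\in S_l$, with sum
at most $k^4$, such that for each $s$ the action $a=\pi(s)$ is the $n^*(s)$th
action of $g(s)$, read cyclically, and its outcome $(r,s')$ satisfies
\[
\E\bigl[r+\eta(n^*(s)-n^*(s'))\bigr]\ge(u-2/k)|a| .
\]
\end{lemma}

\begin{proof}
Let $W(s,t)=t\,U_l(s,\pi,t)$ and $H=ckT^lt_l$, and define
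$h(s)=\frac1H\int_0^HW(s,t)\,dt$. We have $W(s,t)=0$ for $t<|a|$, and
$W(s,t+|a|)=\E[r+W(s',t)]$ for $t\ge0$. Averaging the last equation over
$t\in[0,H]$ gives
\[
\E[r+h(s')]-h(s)=\frac1H\int_H^{H+|a|}W(s,t)\,dt
\ \ge\ u|a|\Bigl(1+\frac{|a|}{2H}\Bigr)\ \ge\ (u-1/k)|a| ,
\]
because $W(s,t)\ge ut$ for $t\ge H$, and $|u||a|\le cT^lt_l=H/k$.

Since $|W(s,t)|\le ct$, we have $|h(s)|\le cH/2$. Let $n^*(s)$ be the least
integer greater than $(cH/2-h(s))/\eta$ that points to $\pi(s)$. As
$|g(s)|\le k$, this rounding adds at most $k$. Therefore
$\eta(n^*(s)-n^*(s'))\ge h(s')-h(s)-k\eta$, and $k\eta\le|a|/k$, which gives the
inequality. Finally, $n^*(s)\le cH/\eta+k=c^2T^lk^3+k\le k^4/|S_l|$, by
(\ref{eq:large}).
\end{proof}

We now show that the counters are unlikely to pass $n^*$. We use the inequality
of \citet{Hoe} in the following form: if $m$ independent, identically
distributed random variables have mean at least $\mu>0$ and lie in an interval
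of length $b$, then their sum is negative with probability at most
$e^{-2m\mu^2/b^2}$.

\begin{lemma}\label{lem:survive}
If $\rho\le u-3/k$, then, whatever has happened before it starts,
TRIAL$(k,l,\rho)$ fails during stage $k$ with probability $O(k^{-2})$.
\end{lemma}

\begin{proof}
Split the $k^3$ plays of $a_0$ at a state into $k$ groups of $k^2$. If an action
is still undiscovered at the end, then some group discovered nothing although
there was something to discover. This has probability at most
$k(1-\beta)^{k^2}\le ke^{-k}$. So, except with probability $k^2e^{-k}$, every
list $L(s)$ that the trial forms is all of $g(s)$.

For each $s$, draw in advance a sequence of independent outcomes $(r,s')$ of
$a=\pi(s)$ at $s$. Use them, in order, for the plays of $a$ made at $s$ while
$n(s)=n^*(s)$. This does not change the distribution of the trial. Define the
\emph{ideal score} of an outcome by (\ref{eq:score}), with $n^*$ in place of
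$n$. By Lemma~\ref{lem:setting}, it has mean at least $|a|/k$, and lies in an
interval of length $2c|a|+\eta k^4\le2k^2|a|$. A batch has at least $k^7$
outcomes, so its ideal total is negative with probability at most $e^{-k/2}$.
A batch also takes time at least $k^7$, so only the first $2k^{18}$ batches of
each sequence can be completed in the stage. Except with probability
$2k^{19}e^{-k/2}$, all of these have nonnegative ideal totals.

The two exceptions together have probability $O(k^{-2})$. Suppose that neither
occurs, and that $n(s)$ is the first counter to exceed its value in $n^*$.
Throughout the batch that caused this, we had $n(s)=n^*(s)$, so the action played
was $\pi(s)$. We also had $n(s')\le n^*(s')$ for all $s'$, so each score was at
least the ideal score. The batch was therefore not negative, a contradiction.
Hence $\sum_sn(s)\le\sum_sn^*(s)\le k^4$ throughout, and the trial does not
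fail.
\end{proof}

\begin{restated}{thm:main}
Let $\alpha>0$ and $0<\delta<1$. If $D_l(1,t)\ge\beta>0$ for all $t$, then the
algorithm finds an $\alpha$-optimal policy for $M_\infty$, with probability at
least $1-\delta$, in time polynomial in $l$, $|A_l|$, $|S_l|$, $1/\beta$,
$1/\alpha$, $1/\delta$, the reward bound $c$, and $T^l$.
\end{restated}

\begin{proof}
Let $K$ be an integer satisfying (\ref{eq:large}). Each stage $k\ge K$ has a
target $\rho_k\in(u-4/k,\,u-3/k]$. Call the stage \emph{good} unless
TRIAL$(k,l,\rho_k)$ is reached and fails. By Lemma~\ref{lem:survive}, with
probability $1-O(1/K)$, all stages $k\ge K$ are good. A good stage lasts for time
at least $k^{25}$, and uses only targets greater than $u-4/K$.

\emph{The reward collected.} Suppose that all stages $k\ge K$ are good. Stage $k$
has at most $3k^3$ trials, so by Lemma~\ref{lem:earn}, an initial part of it of
length $t'$ earns at least $(u-4/K)t'-O(k^{16})$. (An unfinished action
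contributes only $O(k)$ to the error.) For $k>K$, the term $O(k^{16})$ is
$O(1/K)$ times the length of the preceding stage. The stages before $K$ take
time $O(K^{26})$, and fall short of $u$ by at most $2c\le K$ per unit time.
Adding up, the reward by time $t$ is at least $ut-O(t/K)-O(K^{27})$. For
$t\ge K^{28}$, this is at least $(u-O(1/K))t$.

\emph{The reports.} Fix $k\ge K$. By an \emph{interruption} we mean an increase
of a counter or a block of plays of $a_0$. The stage has $O(k^7)$ interruptions,
each of length at most $k^3$, and a trial can fail only at one of them. Let $B$
be the event that a report is made, at time $\tau$ into the stage, and some
interruption meets $[\tau,\tau+k^{14}]$. Since $\theta\le\tau\le\theta+1$ and
$\theta$ is independent of the play,
\[
\Pr(B)=O(k^7\cdot k^{14}/k^{25})=O(k^{-4}).
\]
Let $q$ be the probability of $B$ given $\theta$ and the history up to the
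report, with $q=0$ if there is no report. Then $\E[q]=\Pr(B)$, so by Markov's
inequality, $q\le k^{-2}$ except with probability $O(k^{-2})$.

From the report until the next interruption, the DM follows the reported policy
$\hat\pi$ in a single trial, say TRIAL$(k,i,\rho)$, and the time limit of the stage
falls after $\tau+k^{14}$. So with probability at least $1-q$, a run of
$\hat\pi$ from $\hat s$ for time $k^{14}$ obeys the bound in
Lemma~\ref{lem:earn}. It follows that
\[
U_i(\hat s,\hat\pi,k^{14})\ge(1-q)\bigl(\rho-O(1/k)\bigr)-qc ,
\]
which is at least $\rho-O(1/k)$ if $q\le k^{-2}$. A good stage does make a report,
and has $\rho>u-4/K$. Summing the exceptional probabilities over $k$, we find
that with probability $1-O(1/K)$, every stage $k\ge K$ reports a policy whose
expected average reward over its horizon is at least $u-O(1/K)$. Stage $K$ is
over by time $K^{28}$.

Finally, $u\ge\Opt-\alpha/2-\epsilon=\Opt-3\alpha/4$. Take $K$ to be the least
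integer that satisfies (\ref{eq:large}) and exceeds $C/\alpha$ and $C/\delta$,
where $C$ is a sufficiently large absolute constant. Then with probability at
least $1-\delta$, both parts of Definition~\ref{def:find} hold with
$t^*=K^{28}$.
\end{proof}

\begin{restated}{thm:brute}
Let $\alpha>0$ and $0<\delta<1$. With brute-force exploration, the algorithm
finds an $\alpha$-optimal policy for $M_\infty$, with probability at least
$1-\delta$, in time polynomial in $l$, $|A_l'|$, $|S_l|$, $1/\alpha$,
$1/\delta$, the reward bound $c$, and $T^l$.
\end{restated}

\begin{proof}
If $a_0$ tests a uniformly random potential action, apply
Theorem~\ref{thm:main} with $\beta=1/|A_l'|$, noting that $|A_l|\le|A_l'|$. If it
tests the potential actions in turn, then every list at level $l$ is complete
once $k\ge|A_l'|$. This is all that $\beta$ was used for, so the same proof
applies.
\end{proof}

\begin{remark}\label{rem:eps}
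The algorithm does not depend on $l$ or $\epsilon$, and their values were used
only in the last paragraph of the proof of Theorem~\ref{thm:main}. So for all
$\epsilon,\gamma>0$, it comes within $\epsilon+\gamma$ of $U_l(\pi)$ in time
polynomial in $1/\gamma$, the $\epsilon$-return mixing time, and the remaining
parameters. Letting $\epsilon$, $\gamma$, and $\delta$ tend to 0 shows that its
long-run average reward is almost surely at least $U_l(\pi)\ge\Opt-\alpha/2$.
Thus the algorithm, viewed as a history-dependent policy, is also
$\alpha$-optimal over the infinite horizon, from every initial state.
\end{remark}

\end{document}
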